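# Multi-objective Descent Almost Always Avoids Nondegenerate Pareto Saddles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple-gradient descent algorithm (MGDA) is a standard method for training one model on several losses. For non-convex losses it is known to approach Pareto critical points, but near such a point it may still be possible to decrease every loss. We show that randomly initialized MGDA almost surely avoids the strict Pareto saddles at which the gradients are affinely independent and either all multipliers are positive or the Hessian is nondegenerate. Counterexamples show that neither hypothesis can be dropped. For generic losses in sufficiently high dimension, almost every bounded run converges to a strict local Pareto optimum. We prove this for MGDA with two losses and for the proximal point method with any number of losses.

## 1 Introduction

Multi-task learning asks for parameters that cannot be improved on one loss without being made worse on another. A basic method for this problem is MGDA [3, 5, 17], which steps against the shortest convex combination of the gradients. For non-convex losses, its theory guarantees only that this combination tends to zero. That is a weak guarantee: it holds even at a local maximum of one of the losses.

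With a single loss, random initialization closes much of the gap between critical points and minimizers [9, 10, 15]. We ask whether it does so with several losses. To our knowledge, no such result is known for MGDA, even with two losses. There are two obstacles, and a small perturbation of the losses removes neither. The MGDA map is in general not differentiable at critical points where a loss has weight zero. Also, Pareto critical points come in continua, and these can contain degenerate points that are neither optima nor strict saddles.

We answer the question in three parts.

- For any number of losses and all but countably many step-sizes below $1/L$, MGDA almost surely avoids the regular strict Pareto saddles that are interior or nondegenerate (Corollary 2; see Definition 2 for these terms).
- If either hypothesis is removed, MGDA can converge to a strict Pareto saddle from an open set, for every small step-size (Propositions 5 and 6).
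- After a generic linear perturbation of $m$ losses in dimension at least $2m-2$, almost every bounded run converges to a strict local Pareto optimum. This holds for the proximal point method with any $m$, and for MGDA with $m=2$ (Corollaries 3 and 4). We do not prove it for MGDA with $m\ge3$.

### 1.1 Related work

First-order guarantees for MGDA and its stochastic variants appear in [4, 5, 6], and multi-objective proximal methods are studied in [1, 21]. The MGDA direction is in general only Hölder continuous [20].

The rank condition and the second-order optimality conditions used below go back to Smale [19] and Wan [22]. Our genericity statement, Lemma 4, is of a classical kind [8, 11, 23], and we prove the version we need.

For one smooth objective, saddle avoidance follows by covering the saddles with countably many center-stable manifolds and pulling these back [9, 10, 15]. Muşat and Boumal [12] justify the pull-back for almost every step-size. We use both devices. We also use the monotone indefinite quadratic form from the analysis of coordinate descent in [9]. There it is applied to the linearization at a fixed point, whereas we apply it to pairs of runs of a nonsmooth map.

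Extensions to nonsmooth, non-autonomous and stochastic methods [2, 13, 16] concern a single objective. The argument of Davis and Drusvyatskiy [2] needs an active manifold, which makes the iteration smooth near the saddle. Without such a condition, projected gradient descent can converge to a strict saddle with positive probability [14]. Theorem 1 below needs neither differentiability of the iteration nor exponential repulsion from the saddle.

### 1.2 Organization

Section 2 gives definitions, and Section 3 illustrates the two obstacles. Section 4 proves the main technical theorem. Section 5 derives the guarantees for the two algorithms and gives the counterexamples. Section 6 lists open questions.

## 2 Preliminaries

Let $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ with $m\ge2$. Write $\Delta$ for the probability simplex in $\mathbb R^m$, and $f_\lambda=\sum_i\lambda_if_i$. The following assumption holds throughout.

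**Assumption 1.** Each $f_i$ is $C^3$ with $\|\nabla^2f_i\|\le L$, and the step-size satisfies $0<\alpha<1/L$.

**Definition 1 (Strict Pareto Saddle).**

1. A point $x^*$ is *critical* if $\nabla f_\lambda(x^*)=0$ for some $\lambda\in\Delta$. Such a $\lambda$ is a *multiplier*.
2. A critical point is a *strict Pareto saddle* if some $u$ satisfies $\nabla f_i(x^*)\cdot u\le0$ for all $i$ and $u^\top\nabla^2f_\lambda(x^*)u<0$ for all multipliers $\lambda$.
3. A point $x^*$ is a *strict local Pareto optimum* if no other nearby $x$ has $f_i(x)\le f_i(x^*)$ for all $i$.

Item 2 is the failure of the classical second-order necessary condition.

**Definition 2.** A critical point $x^*$ is *regular* if $\nabla f_1(x^*),\dots,\nabla f_m(x^*)$ are affinely independent. It then has a unique multiplier $\lambda^*$. Let $I$ be the support of $\lambda^*$, and set
$$H=\nabla^2f_{\lambda^*}(x^*),\qquad T_J=\{u:\nabla f_j(x^*)\cdot u=0\text{ for all }j\in J\}.$$
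A regular point is

- *interior* if $I=[m]$;
- *nondegenerate* if the bilinear form $H$ is nonsingular on $T_J$ for every $J\supseteq I$, and *degenerate* otherwise;
- *unstable* if $u^\top Hu<0$ for some $u\in T_I$.

With $i_0=\min I$, define the *gap map* $s_I=(f_i-f_{i_0})_{i\in I\setminus\{i_0\}}$. At a regular point with support $I$, the derivative $Ds_I$ is onto and has kernel $T_I$.

**Lemma 1.** *A regular strict Pareto saddle is unstable. A nondegenerate point that is not unstable is a strict local Pareto optimum.*

*Proof.* If $\nabla f_i(x^*)\cdot u\le0$ for all $i$, then $\nabla f_{\lambda^*}(x^*)=0$ forces $u\in T_I$. This gives the first claim.

For the second, $H$ is positive definite on $T_I$. Suppose $x_k\to x^*$, with $x_k\ne x^*$ and $f(x_k)\le f(x^*)$ coordinatewise. Any limit $u$ of $(x_k-x^*)/|x_k-x^*|$ lies in $T_I$. Taylor expansion of $f_{\lambda^*}$ gives $u^\top Hu\le0$, a contradiction. ∎

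Both algorithms iterate a map $G(x)=x-\alpha g(x)$. We call the sequence $x_k=G^k(x_0)$ a *run*. For **MGDA**, $g(x)$ is the shortest vector in the convex hull of the $\nabla f_i(x)$. For the **proximal point method**,
$$G(x)=\arg\min_z\Big\{\max_i\big(f_i(z)-f_i(x)\big)+\frac1{2\alpha}|z-x|^2\Big\}.$$
This subproblem is strongly convex by Assumption 1.

## 3 Intuition

Take $f_1(x)=\frac12x^\top Hx$ with $H$ indefinite, and $f_2(x)=f_1(x)+x_n$. Near the origin, $g(x)$ is the projection of $Hx$ onto the half-space $\{v:v_n\ge0\}$. So MGDA is gradient descent in which the last coordinate is forbidden to increase. There is no single linearization at the origin. While the last coordinate is blocked, there may be no expanding direction at all.

Now compare two runs. Let $\delta$ be the difference of their positions and $e$ the difference of their directions. Projections are firmly nonexpansive, so $|e|^2\le e^\top H\delta$. Hence
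$$(\delta-\alpha e)^\top H(\delta-\alpha e)\le\delta^\top H\delta-\alpha|e|^2.$$
If $\delta^\top H\delta$ starts negative, the runs cannot both stay near the origin and tend to it, however often they switch between the two modes.

For the second obstacle, take $f_\pm(y,s)=y^3/3-sy\pm s$. For $|y|<1$ we have $g=(y^2-s,0)$. The critical points form the parabola $s=y^2$. They are local Pareto optima for $y>0$ and strict saddles for $y<0$. The origin is neither. It is a Whitney cusp and survives small perturbations [23].

MGDA avoids this point for a different reason: it conserves the gap $f_+-f_-$, so only runs with $s=0$ can reach it. In general, the proximal method conserves the gaps between losses of positive weight exactly, and MGDA conserves them to first order.

## 4 A Monotone Quadratic Form and Unstable Critical Points

### 4.1 Setup

Let $\sigma=0$ for MGDA and $\sigma=1$ for the proximal method, and put
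$$\psi_i(x,g)=\int_0^1\nabla f_i(x-\sigma\alpha tg)\cdot g\,dt.$$
When $\sigma=1$, we have $\alpha\psi_i(x,g)=f_i(x)-f_i(x-\alpha g)$. For both methods, the optimality conditions for $g=g(x)$ say that some $\lambda\in\Delta$ satisfies
$$g=\nabla f_\lambda(x-\sigma\alpha g),\qquad \sum_i\lambda_i\psi_i(x,g)=\min_i\psi_i(x,g).\tag{1}$$
The map $g$ is continuous and vanishes exactly at the critical points. Moreover,
$$f_i(G(x))\le f_i(x)-\tfrac\alpha2|g(x)|^2\quad\text{for all }i.\tag{2}$$
For MGDA this follows from $\nabla f_i\cdot g\ge|g|^2$ and $\alpha L<1$. For the proximal method, compare with $z=x$.

Near a regular point, (1) has a unique solution $\lambda(x)$, and we write $H(x)=\nabla^2f_{\lambda(x)}(x)$. The constant $C$ may change from line to line.

**Lemma 2.** *Let $x^*$ be regular with support $I$. For $x,\tilde x$ near $x^*$, put $\delta=x-\tilde x$, $\delta_+=G(x)-G(\tilde x)$ and $D=|g(x)|+|g(\tilde x)|$. Then:*

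(a) $|\lambda(x)-\lambda(\tilde x)|+|g(x)-g(\tilde x)|\le C|\delta|$.

(b) $\delta_+^\top H(G(x))\delta_+\le\delta^\top H(x)\delta-\alpha^{-1}|\delta_+-\delta|^2+CD|\delta|^2$.

(c) $|s_I(G(x))-s_I(G(\tilde x))-s_I(x)+s_I(\tilde x)|\le CD|\delta|$.

*Proof.* Let $\xi=x-\sigma\alpha g$, and mark quantities at $\tilde x$ with a tilde. Set
$$e=g-\tilde g,\qquad \eta=\lambda-\tilde\lambda,\qquad b=\sum_i\eta_i\nabla f_i(\tilde\xi).$$
Since $\sum_i\eta_i=0$, affine independence gives $|\eta|\le C|b|$. The first part of (1) gives
$$e=\bar H(\delta-\sigma\alpha e)+b,\tag{3}$$
where $\bar H$ is the average of $\nabla^2f_\lambda$ over the segment from $\tilde\xi$ to $\xi$.

The second part of (1), used at both points, gives $\sum_i\eta_i(\psi_i-\tilde\psi_i)\le0$. Since $|e|\le D$, we have $\psi_i-\tilde\psi_i=\nabla f_i(\tilde\xi)\cdot e+O(D(|\delta|+|e|))$. Therefore
$$b\cdot e\le CD|b|(|\delta|+|e|).\tag{4}$$

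(a) The matrix $M=\mathrm{Id}+\sigma\alpha\bar H$ has spectrum in $[1-\alpha L,2]$, and $e=M^{-1}(\bar H\delta+b)$. Thus $|e|\le C(|\delta|+|b|)$ and $b\cdot e\ge\frac12|b|^2-C|b||\delta|$. Since $D$ is small near $x^*$, (4) yields $|b|\le C|\delta|$. The claim follows.

(b) Take the inner product of (3) with $e$. Use (4), part (a), and $\|\bar H-H(x)\|\le C(|\delta|+D)$ to obtain
$$|e|^2\le e^\top H(x)(\delta-\sigma\alpha e)+CD|\delta|^2.$$
Since $\delta_+=\delta-\alpha e$,
$$\delta_+^\top H(x)\delta_+-\delta^\top H(x)\delta\le-2\alpha|e|^2+(1-2\sigma)\alpha^2e^\top H(x)e+CD|\delta|^2\le-\alpha|e|^2+CD|\delta|^2.$$
By (a), $H(\cdot)$ is Lipschitz near $x^*$. Replacing $H(x)$ by $H(G(x))$ in the first term therefore costs at most $CD|\delta|^2$.

(c) By (a), $\lambda_i(x)>0$ for $i\in I$, so the $\psi_i$ with $i\in I$ are equal. If $\sigma=1$, this means $s_I(G(x))=s_I(x)$. If $\sigma=0$, it means $Ds_I(x)g=0$. Then $s_I(G(x))-s_I(x)=R(x,g(x))$, where
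$$R(x,g)=s_I(x-\alpha g)-s_I(x)+\alpha Ds_I(x)g.$$
Both partial derivatives of $R$ are $O(|g|)$, so (a) gives the claim. ∎

### 4.2 Unstable Critical Points

**Lemma 3.** *If a run converges to a nondegenerate point $x^*$, then $|g(x_k)|$ and $|x_k-x^*|$ decay geometrically.*

*Proof.* Let $r_k=|x_k-x^*|$. We claim that $r_k\le C|g(x_k)|$ for large $k$. Otherwise, by Lemma 2(a), there is a subsequence along which
$$\frac{g(x_k)}{r_k}\to0,\qquad\frac{x_k-x^*}{r_k}\to w,\qquad\frac{\lambda(x_k)-\lambda^*}{r_k}\to\eta.$$
Here $|w|=1$, and $\eta_j\ge0$ for $j\notin I$. Dividing the first equation of (1) by $r_k$ gives
$$Hw+\sum_i\eta_i\nabla f_i(x^*)=0.\tag{5}$$

By (2), $f_i(x_k)\ge f_i(x^*)$ for all $i$. Hence $w^\top Hw\ge0$ and $\nabla f_i(x^*)\cdot w\ge0$, the latter with equality for $i\in I$. The inner product of (5) with $w$ is thus a vanishing sum of nonnegative terms.

Let $J=\{i:\nabla f_i(x^*)\cdot w=0\}\supseteq I$. We have shown that $\eta_j=0$ for $j\notin J$. So $w\in T_J$ and $Hw\perp T_J$, contradicting nondegeneracy.

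Now $\Phi_k=f_{\lambda^*}(x_k)-f_{\lambda^*}(x^*)$ satisfies $0\le\Phi_k\le\frac L2r_k^2\le C|g(x_k)|^2$. By (2), $\Phi_k$ decays geometrically and $|g(x_k)|^2\le2\Phi_k/\alpha$. ∎

**Theorem 1.** *For either method there is a null set $Z\subset\mathbb R^n$ that is met by every run converging to a nondegenerate unstable point.*

*Proof.* Fix such a point $x^*$ with support $I$. Choose a unit vector $u\in T_I$ with $u^\top Hu=-2\gamma<0$. Let $\mathcal C_I$ be the closed set of points that have a multiplier supported in $I$.

Consider the map $(x,\lambda)\mapsto(\nabla f_\lambda(x),s_I(x))$, with $\lambda$ supported in $I$ and summing to one. Its derivative at $(x^*,\lambda^*)$ is invertible. Indeed, a kernel vector $(w,\eta)$ has $w\in T_I$ and $Hw\perp T_I$. So $w=0$ by nondegeneracy, and then $\eta=0$ by regularity. By the inverse function theorem and continuity of $\lambda(\cdot)$,
$$|x-\tilde x|\le C|s_I(x)-s_I(\tilde x)|\quad\text{for }x,\tilde x\in\mathcal C_I\text{ near }x^*.\tag{6}$$

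Let $A_\varepsilon$ be the Borel set of initial points whose run stays in the open ball $B(x^*,\varepsilon)$, converges to a point of $\mathcal C_I$, and satisfies
$$\sum_{k\ge0}(k+1)|g(x_k)|\le\varepsilon.$$
We show that, for small $\varepsilon$, every line parallel to $u$ meets $A_\varepsilon$ at most once. By Fubini's theorem, $A_\varepsilon$ is then null. The constants below do not depend on $\varepsilon$.

Suppose $x_0\ne\tilde x_0$ are two such points on one line. Put
$$\delta_k=x_k-\tilde x_k,\qquad D_k=|g(x_k)|+|g(\tilde x_k)|,\qquad E_k=|\delta_0|^2+\sum_{j<k}|\delta_{j+1}-\delta_j|^2.$$
The Cauchy–Schwarz inequality gives $|\delta_k|^2\le(k+1)E_k$. For small $\varepsilon$ we have $\delta_0^\top H(x_0)\delta_0\le-\gamma|\delta_0|^2$. Let $c=\min(\gamma,1/\alpha)$. Summing Lemma 2(b),
$$-L|\delta_k|^2\le\delta_k^\top H(x_k)\delta_k\le-cE_k+C\sum_{j<k}(j+1)D_jE_j\le-\tfrac c2E_k.$$
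Thus $0<E_\infty<\infty$, and the difference of the limits satisfies $|\delta_\infty|^2\ge cE_\infty/(2L)$.

On the other hand, $Ds_I(x^*)u=0$ gives $|s_I(x_0)-s_I(\tilde x_0)|\le C\varepsilon|\delta_0|$. By (6) and Lemma 2(c),
$$|\delta_\infty|\le C\Big(\varepsilon|\delta_0|+\sum_kD_k|\delta_k|\Big)\le C\varepsilon\sqrt{E_\infty}.$$
For small $\varepsilon$ the two bounds contradict each other.

For each $I$, countably many of these balls cover all nondegenerate unstable points with support $I$. Let $Z$ be the union of the corresponding sets $A_\varepsilon$. A run converging to such a point eventually stays in one of the balls. By Lemma 3, $\sum_j(j+1)|g(x_{k+j})|\to0$ as $k\to\infty$. Hence $x_k\in Z$ for large $k$. ∎

Call $G$ *nonsingular* if preimages of null sets are null. In that case $\bigcup_kG^{-k}(Z)$ is null, which gives the following.

**Corollary 1.** *If $G$ is nonsingular, the initial points whose run converges to a nondegenerate unstable point form a null set.*

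## 5 Application to Multi-objective Optimization

### 5.1 Multiple-Gradient Descent

**Proposition 1.** *The MGDA map is nonsingular for all but countably many $\alpha$.*

*Proof.* For $I\subset[m]$, let $U_I$ be the open set where the gradients indexed by $I$ are affinely independent. Let $g_I(x)$ be the shortest vector in their affine hull. This map is $C^2$ on $U_I$. Representing $g(x)$ with minimal support shows that every $x$ lies in some $U_I$ with $g(x)=g_I(x)$.

Let $S_{I,\alpha}=\{x\in U_I:\det(\mathrm{Id}-\alpha Dg_I(x))=0\}$. For fixed $I$, each point belongs to at most $n$ of these sets. So only countably many of them have positive measure. Outside $S_{I,\alpha}$, the map $x-\alpha g_I(x)$ is a local diffeomorphism and pulls null sets back to null sets. ∎

**Theorem 2** ([18, Theorem III.7]). *Let $x^*$ be a fixed point of a local $C^r$ diffeomorphism $G$, with $1\le r<\infty$. There is a locally invariant $C^r$ disk through $x^*$, tangent to the sum of the generalized eigenspaces of $DG(x^*)$ for eigenvalues of modulus at most one. It contains every point whose forward orbit stays in a suitable neighborhood of $x^*$.*

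**Proposition 2.** *There is a null set that is met by every MGDA run converging to an interior unstable point.*

*Proof.* Near an interior point $x^*$ all weights are positive, so $g=g_{[m]}$ is $C^2$. Let $P$ be the orthogonal projector onto $T=T_{[m]}$. Differentiating $g=\nabla f_{\lambda(x)}(x)$ and $Ds_{[m]}\,g=0$ at $x^*$ gives
$$Dg(x^*)=PH.\tag{7}$$
So $DG(x^*)$ acts as $\mathrm{Id}-\alpha PHP$ on $T$ and as the identity on $\mathbb R^n/T$. It is invertible, and it has an eigenvalue greater than one if $x^*$ is unstable. The disk of Theorem 2 is then null. Countably many of the neighborhoods in that theorem cover all interior unstable points, and we take the union of their disks. ∎

Theorem 1, Propositions 1 and 2, and Lemma 1 give our first guarantee.

**Corollary 2 (MGDA).** *For all but countably many $\alpha\in(0,1/L)$ and almost every $x_0$, the following holds. If MGDA converges to a regular point that is interior or nondegenerate, then $H\succeq0$ on $T_I$. In particular, the limit is not a strict Pareto saddle. If it is nondegenerate, it is a strict local Pareto optimum.*

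### 5.2 Generic Objectives

In Sections 5.2–5.4 we assume that $f$ is $C^\infty$ and $n\ge2m-2$. We replace each $f_i$ by $f_i(x)+a_i\cdot x$, where $a=(a_i)\in\mathbb R^{nm}$, and suppress $a$ from the notation. The Hessians do not change.

We use parametric transversality [7]: if $0$ is a regular value of a smooth map $\Psi(p,a)$, then it is a regular value of $\Psi(\cdot,a)$ for almost every $a$.

**Lemma 4.** *For almost every $a$:*

(a) *Every critical point is regular.*

(b) *Every bounded run of either method converges.*

(c) *For each $I$, the values of $s_I$ at degenerate points with support $I$ form a null set $N_I\subset\mathbb R^{|I|-1}$. There are no such points if $|I|=1$.*

(d) *If $m=2$, the degenerate points are countable, and $H$ is invertible at each of them. Through each passes a smooth regular curve of critical points, along which $f_2-f_1$ has zero first derivative and nonzero second derivative at that point.*

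*Proof.* (a) At an irregular critical point, $Df$ has rank at most $m-2$. Such matrices form finitely many manifolds of codimension at least $2(n-m+2)>n$. Letting $x$ vary, the offending $a$ lie in smooth images of manifolds of dimension less than $nm$.

(b) Consider $\Psi=\sum_{j=0}^m\nu^j\cdot f(x^j)$ on the manifold of tuples with $x^j\in\mathbb R^n$, $\nu^j\in\mathbb R^m$, $\sum_j\nu^j=0$ and $\sum_j\nu^j(x^j)^\top\ne0$. Its derivative in $a$ is nonzero. So $0$ is a regular value for almost every $a$.

Suppose that $x^0,\dots,x^m$ are distinct critical points with the same value of $f$ and with multipliers $\lambda^j$. Given a relation $\sum_j\mu_j\lambda^j=0$, set $\nu^j=\mu_j\lambda^j$. Then $\Psi$ vanishes, and so do its derivatives in the $x^j$ and in the $\nu^j$ subject to $\sum_j\nu^j=0$. The tuple therefore lies outside the manifold, which means $\sum_j\mu_j\lambda^j(x^j)^\top=0$.

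Choose a linear functional $\ell$ that separates the $x^j$. The space of relations $\mu$ is nonzero and, by the above, invariant under $\operatorname{diag}(\ell(x^j))$. So it contains a coordinate vector, which is impossible since $\lambda^j\ne0$. Hence at most $m$ critical points share a value.

By (2), the limit set of a bounded run is connected and consists of critical points with a common value. It is therefore a single point.

(c) For almost every $(a_i)_{i\in I}$, zero is a regular value of $(x,\lambda)\mapsto\nabla f_\lambda(x)$, where $\lambda\in\Delta$ has support $I$. The zero set $\Sigma_I$ is a manifold of dimension $|I|-1$.

If $H$ is singular on $T_I$, there are $0\ne u\in T_I$ and $\eta$ with $\sum_{i\in I}\eta_i=0$ and $Hu+\sum_{i\in I}\eta_i\nabla f_i=0$. Then $(u,\eta)$ is tangent to $\Sigma_I$ and is annihilated by $Ds_I$. By Sard's theorem, the values of $s_I$ at such points form a null set. If $|I|=1$, there is no nonzero tangent vector and hence no such point.

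Now fix a point of $\Sigma_I$ where the restriction $H_I$ of $H$ to $T_I$ is nonsingular. Let $b_j$ be the projection of $\nabla f_j$ onto $T_I$. The form $H$ is nonsingular on $T_J$ whenever
$$\det\big(b_j^\top H_I^{-1}b_l\big)_{j,l\in J\setminus I}\ne0.$$
This determinant is a nonzero polynomial in $(a_j)_{j\notin I}$, as one sees by taking the $b_j$ to be orthonormal eigenvectors of $H_I$. By Fubini's theorem, for almost every $a$ it vanishes only on a null subset of $\Sigma_I$, which is empty if $|I|=1$. The image of this subset under $s_I$ is null.

(d) By (c), degenerate points are interior. Let $b=\nabla(f_2-f_1)$, which is nonzero there. On the curve $\Sigma_{\{1,2\}}$ the matrix $[H\ b]$ has rank $n$. Its signed maximal minors form a nonvanishing tangent field. The derivative of $f_2-f_1$ along this field is, up to sign,
$$\mathcal D=\det\begin{pmatrix}H&b\\b^\top&0\end{pmatrix}.$$

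At a degenerate point there is $u\ne0$ with $b\cdot u=0$ and $Hu=-\eta b$. If $\eta=0$, then $u$ is orthogonal to the range of $[H\ b]$, which is impossible. So $b$ lies in the range of $H$, and $H$ is invertible.

Where $H$ is invertible and $b\ne0$, we have $\mathcal D=-(\det H)\,b^\top H^{-1}b$. The parameter $a$ moves $(\nabla f_\lambda,b)$ arbitrarily without changing $H$. Thus $(\nabla f_\lambda,\mathcal D)$ is a submersion there. For almost every $a$, the zeros of $\mathcal D$ on the curve are therefore simple, and hence countable. ∎

### 5.3 Proximal Point

**Proposition 3.** *Fix $\alpha$. For almost every $a$, the proximal map is nonsingular.*

*Proof.* If $z=G(x)\ne x$, then for some $I$ and some $\lambda\in\Delta$ with support $I$,
$$x=z+\alpha\nabla f_\lambda(z),\qquad s_I(x)=s_I(z).\tag{8}$$
Let $M_I$ be the set of solutions $(x,z,\lambda,a)$ with $x\ne z$.

Fix $(x,z,\lambda)$. As affine coordinates on $a$ we may use $\nabla f_\lambda(z)$, the rows $b_j$ of $Ds_I(z)$, and the $a_l$ with $l\notin I$. System (8) prescribes the first of these and each $b_j\cdot(x-z)$. Thus $M_I$ is a manifold of dimension $n+nm$, fibered by affine spaces.

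On each fiber, $\det(Ds_I(x)Ds_I(z)^\top)$ is a polynomial. Its leading part is the Gram determinant of the components of the $b_j$ orthogonal to $x-z$. This is not identically zero, because $n\ge m$. So the determinant vanishes only on a null subset of $M_I$, whose projection to $(x,a)$ is null. For almost every $a$, this excludes a null set of points $x$.

Where the determinant is nonzero, the implicit function theorem solves (8) locally for $\lambda$ and $x$ as smooth functions of $(z,a)$. Countably many such functions suffice. Hence the preimage of a null set $E$ lies in the union of $E$, the excluded sets, and countably many smooth images of subsets of $E$. ∎

**Corollary 3 (Proximal Point).** *Fix $\alpha\in(0,1/L)$. For almost every $a$ and almost every $x_0$, the proximal run is either unbounded or converges linearly to a strict local Pareto optimum.*

*Proof.* By Lemma 4, a bounded run converges to a regular point $x^*$. Let $I$ be its support. As in the proof of Lemma 2(c), $s_I(x_k)$ is eventually constant.

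If $x^*$ is degenerate, the run therefore meets the null set $\{x:Ds_I(x)\text{ is onto},\ s_I(x)\in N_I\}$. By Proposition 3 and Corollary 1, almost surely $x^*$ is neither degenerate nor unstable. Apply Lemmas 1 and 3. ∎

By (2), all runs are bounded if one of the perturbed losses has bounded sublevel sets.

### 5.4 Multiple-Gradient Descent with Two Objectives

MGDA does not conserve the gaps exactly, so degenerate points need a separate argument.

**Proposition 4.** *Let $m=2$, let $a$ be as in Lemma 4, and let $x^*$ be degenerate and not unstable. There is a null set that is met by every MGDA run converging to $x^*$.*

*Proof.* The point is interior, so $G$ is smooth nearby. Since $H$ is invertible, (7) shows that $\ker Dg(x^*)$ is a line. By degeneracy it is spanned by some $u\in T$, and $u^\top Hu=0$. So $DG(x^*)$ has a Jordan block of size two for the eigenvalue $1$, whose plane meets $T$ in $\mathbb Ru$. Its other eigenvalues lie in $(0,1)$. Theorem 2, applied to $G^{-1}$, gives a locally invariant $C^4$ surface $W$ tangent to this plane.

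Choose coordinates $(y,s,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ centered at $x^*$, with $W=\{z=0\}$ and $s=f_2-f_1$ up to a constant. The $y$-axis is tangent to $u$. In a small chart and a suitable norm, one step satisfies
$$y_+=y-h(y,s)+O(|z|),\qquad s_+=s+O(|g|^2),\qquad|z_+|\le\theta|z|,\quad\theta<1.$$
The Jordan block gives $\partial_yh(0)=0$ and $\partial_sh(0)\ne0$.

The curve of Lemma 4(d) consists of fixed points, so it lies in $W$. It has the form $s=cy^2+O(|y|^3)$ with $c\ne0$, and $h$ vanishes on it. After multiplying $y$ by a nonzero constant, we therefore have $h(y,0)=y^2+O(|y|^3)$.

*Rates.* Consider a run converging to $x^*$. By (2), $|s_k|\le C\sum_{j\ge k}|g(x_j)|^2\le C\Phi_k$, with $\Phi_k$ as in Lemma 3. Since $u^\top Hu=0$,
$$\Phi_k\le C\big(|y_k|^3+|s_k|(|y_k|+|s_k|)+|z_k|\big).$$
Hence $|s_k|\le C(|y_k|^3+\theta^k)$ for large $k$, and
$$y_{k+1}=y_k-y_k^2+O(|y_k|^3+\theta^k).$$

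Since $y_k\to0$, this gives $y_k\ge-C\theta^k$. For large $k$, if $y_k\ge1/k$ then $1/y_{k+1}\ge1/y_k+3/4$. If $y_k<1/k$ then $y_{k+1}\le3/(2k+2)$. It follows that, for all $k$ beyond some $N$,
$$|y_k|\le\frac3{2k},\qquad|s_k|\le k^{-5/2},\qquad|z_k|\le k^{-3}.\tag{9}$$

*Area.* Let $A_N$ be the set of points $x_N$ whose subsequent iterates satisfy (9) for all $k\ge N$. It suffices to show that $A_N$ is null for large $N$. Write $p=(y,s)$ and fix a slice $\{z_N=\text{const}\}$.

The derivative $DG(x^*)$ is block triangular, with eigenvalue $1$ on the $p$-block and a contraction on the $z$-block. In adapted norms and a small chart, a narrow cone $|\delta z|\le\kappa|\delta p|$, $\delta p\ne0$, is therefore forward invariant, both for secants and for tangent vectors. So $p_N\mapsto p_k$ is injective on the slice of $A_N$.

The tangent planes to the images of the slice are graphs $\delta z=K_k\delta p$. Invariance of $W$ gives $\partial_pz_+=O(|z|)$, so $\|K_{k+1}\|\le\theta'\|K_k\|+C|z_k|$ for some $\theta'<1$. Thus $\|K_k\|=O(k^{-3})$.

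The derivative of $s_+-s$ is $O(|g|)$, and $|g|=O(y^2+|s|+|z|)=O(k^{-2})$. The Jacobian determinant of $p_k\mapsto p_{k+1}$ along the image of the slice is therefore
$$1-2y_k+O(k^{-2})\ge1-3/k-O(k^{-2}).$$
So $p_N\mapsto p_k$ has Jacobian at least $c_Nk^{-3}$, with $c_N>0$. By (9), its image has area $O(k^{-7/2})$. Letting $k\to\infty$ shows that every slice of $A_N$ has area zero. ∎

Combining Lemmas 3 and 4, Propositions 1 and 4, and Corollary 2 gives the following.

**Corollary 4 (Two Objectives).** *Let $m=2$. For almost every $a$, all but countably many $\alpha\in(0,1/L)$, and almost every $x_0$, the MGDA run is either unbounded or converges linearly to a strict local Pareto optimum.*

### 5.5 Necessity of the Hypotheses

Both examples below are local. Multiplying by a cutoff function makes their Hessians bounded. In each, a slowly moving coordinate $z$ serves as a clock.

**Proposition 5 (Irregular Saddles).** *There are $f_1,f_2\in C^\infty(\mathbb R^4)$ and a nonempty open set from which MGDA converges to a strict Pareto saddle for every sufficiently small $\alpha$.*

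*Proof.* We first find two symmetric matrices that share a negative direction, but whose flows contract under suitable switching. Let $v$ be the unit vector along $(1,\varepsilon^2,\varepsilon^6)$, and let $A=\operatorname{diag}(1,\varepsilon^{-3},\varepsilon^{-6})$. As $\varepsilon\to0$, the directions of $v$, $Av$ and $A^2v$ tend to $e_1$, $e_2$ and $e_3$. Let $B$ be the conjugate of
$$\begin{pmatrix}1&0&0\\0&1/2&-1/4\\0&-1/4&1/2\end{pmatrix}$$
by a rotation that takes $e_1$ to $v$ and tends to the identity.

Fix $\varepsilon$ so small that $v^\top ABA^2v<0$. Since $v^\top A^3v>0$, some $b\in(0,1)$ satisfies $v^\top AB^bA^2v=0$. Put
$$H_1=-\log B-\tfrac1{10}\mathrm{Id},\qquad H_2=-\log A-\mathrm{Id}.$$
Then $v^\top H_iv<0$ for both $i$. Also $e^{-TH_1}=e^{T/10}vv^\top+O(e^{-\nu T})$, where $\nu=\log\frac43-\frac1{10}>\frac1{10}$. By the choice of $b$, the product
$$\Pi=e^{-TH_1}e^{-H_2}e^{-bH_1}e^{-2H_2}e^{-TH_1}$$
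is $O(e^{(1/10-\nu)T})$. Fix $T$ with $\|\Pi\|<1/4$.

Let $i(t)\in\{1,2\}$ be the corresponding switching signal, with period $\tau=2T+b+3$. Choose a smooth $\tau$-periodic function $p$ that vanishes only at the switching times, is otherwise positive where $i=1$, and is otherwise negative where $i=2$. Let $\kappa=(\log2)/\tau$. For $(z,y)\in\mathbb R\times\mathbb R^3$, define
$$f_1=\tfrac13z^3+\tfrac12y^\top H_1y,\qquad f_2=\tfrac13z^3+\varphi(z)+\tfrac12y^\top H_2y.$$
Here $\varphi=0$ for $z\le0$ and $\varphi'(z)=e^{-\kappa/z}p(1/z)$ for $z>0$. The origin is a strict Pareto saddle, with $u=(0,v)$.

Put $t=1/z$. Whatever weights MGDA selects,
$$t_{k+1}-t_k=\alpha(1+O(1/t_k)),\qquad y_{k+1}=(\mathrm{Id}-\alpha\lambda_{k,1}H_1-\alpha\lambda_{k,2}H_2)y_k.$$
Suppose that all weight goes to objective $i(t_k)$ whenever $|p(t_k)|\ge\rho$. The product of the matrices over one period then tends to $\Pi$ as $\rho,\alpha,1/t_0\to0$, uniformly in the remaining weights. Fix $\rho$ small, and take $\alpha$ small and $t_0$ large, so that this product has norm at most $1/2$. Products over parts of a period are uniformly bounded. Hence $|y_k|\le Ce^{-\kappa(t_k-t_0)}|y_0|$.

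Conversely, suppose that $|y|\le e^{-\kappa t}$, $|p(t)|\ge\rho$ and $t$ is large. With $i=i(t)$,
$$\nabla f_i\cdot(\nabla f_{3-i}-\nabla f_i)\ge\tfrac12\rho t^{-2}e^{-\kappa t}-O(e^{-2\kappa t})>0.$$
So MGDA does put all weight on $i$. By induction, every run with $t_0$ large and $|y_0|<e^{-\kappa t_0}/C$ converges to the origin. ∎

**Proposition 6 (Regular Saddles).** *For every integer $r\ge3$ there are $f_1,f_2\in C^r(\mathbb R^3)$ and a nonempty open set from which MGDA converges to a regular strict Pareto saddle for every sufficiently small $\alpha$.*

*Proof.* Let $K=r+1$, $\varepsilon=e^{-K}/2$ and $\tau=\log(2-\varepsilon)$. The constants $\eta,A,\rho>0$ are chosen below. We use two smooth functions.

- The function $\chi$ is $1$-periodic with values in $[-1,1]$. It equals $1$ near the integers and $-1$ at distance more than $\rho$ from them.
- The function $q$ has values in $[0,1]$ and bounded derivatives. It vanishes on the intervals $[e^j,e^j+\tau]$, $j\ge1$, and equals $1$ at distance more than $\rho$ from them.

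Use coordinates $(z,w,s)$, and put $t=e^{1/z}$ for $z>0$. Define $f_2=f_1+s$ and
$$f_1=\varphi(z)-\frac{s^2}2+\frac A{2t}w^2+\sqrt{\frac{2A}t}\,\chi(\log t)\,ws-t^{-K}q(t)s,\qquad\varphi'(z)=\frac{z^2}t.$$
Expressions involving $t$ are set to zero for $z\le0$. The $z$-derivatives of $t^{-K}q(t)$ up to order $r$ are $O(t^{-1}\log^{2r}t)$. The other coefficients involving $t$ vanish to infinite order at $z=0$. So $f$ is $C^r$.

At the origin, $\nabla f_1=0$, $\nabla f_2=e_s$ and $\nabla^2f_1=\operatorname{diag}(0,0,-1)$. The origin is thus a regular strict Pareto saddle, with $u=-e_s$.

Near the origin, MGDA performs gradient descent on $f_1$ in $z$ and $w$. Put $Y=\sqrt{2A/t}\,w$. While $|s|,|Y|\le t^{-K}$, one step gives
$$t_+-t=\alpha(1+o(1)),\qquad s_+-s=-\alpha\max\{\chi Y-s-t^{-K}q,\,0\},$$
$$Y_+-Y=-\frac\alpha t\Big(\big(A+\tfrac12\big)Y+2A\chi s+o(|Y|+|s|)\Big),$$
where $o(\cdot)$ refers to $t\to\infty$.

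Suppose that at some step
$$e^j-\rho\le t\le e^j,\qquad0<s=S\le\tfrac13e^{-K(j+1)},\qquad|Y/S-2|\le\eta.\tag{10}$$
Until $t$ passes $e^j+\tau+\rho$, we have $\chi=1$, and $Y$ changes by $o(S)$. Outside a total time $O(\rho)$, the ratio $\bar s=s/S$ follows an Euler scheme for $d\bar s/dt=\bar s-2$, with error $O(\eta)+o(1)$ in the vector field. So $s$ ends at
$$S'=S\big(2-e^\tau+O(\eta+\rho+\alpha)+o(1)\big).$$
For small $\eta,\rho,\alpha$ and large $j$, this lies in $[\varepsilon S/2,\,2\varepsilon S]$.

From then until $t$ reaches $e^{j+1}-\rho$, we have $q=1$ and $|Y|\le3S\le t^{-K}$. So $s$ stays equal to $S'$. In the variable $\log t$, the quantity $Y$ follows an Euler scheme with vanishing step for
$$\dot Y=-(A+\tfrac12)Y-2A\chi S',$$
over a time $1+o(1)$. At the end,
$$Y/S'=2+O(1/A+e^{-A}/\varepsilon+A\rho)+o(1).$$

Choose $\eta$ small, then $A$ large, then $\rho$ small. For all small $\alpha$ and large $j$, condition (10) then holds again with $j+1$ in place of $j$. By induction, $z$, $s$ and $w=Y\sqrt{t/(2A)}$ tend to zero. The interior of the set (10), for one large $j$, is the required open set. ∎

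## 6 Conclusion

Random initialization keeps MGDA away from regular strict Pareto saddles that are interior or nondegenerate. In contrast with gradient descent, it does not keep MGDA away from all strict saddles. The positive results rest on two comparisons between nearby runs: an indefinite quadratic form of their difference nearly decreases, and their gaps are nearly conserved. Three questions remain.

**More than two objectives.** Does Corollary 4 hold for $m\ge3$? By Lemma 4 and Corollary 2, only degenerate limits remain to be excluded. Corollary 3 excludes them for the proximal method. For MGDA one must control the second-order drift of the gaps near singularities more complicated than the cusp.

**Analytic losses.** Both counterexamples use functions that are not analytic. We do not know whether MGDA avoids all strict Pareto saddles of analytic losses.

**Rates and noise.** Our results give no bound on the time spent near a saddle. They also assume exact gradients. With sampled gradients the MGDA direction is biased [4], and the gaps need not be nearly conserved.
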